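# Risk Lower Bounds for Transferring Representations from Exponentially Many Source Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained representation is often released together with its risks on a collection of source tasks. We ask what these risks guarantee about a new task. We use the network of McNamara & Balcan (2017) with standard Gaussian inputs: all tasks share $k$ orthonormal sign units, output weights are $\pm1$, and the learned representation is an arbitrary layer of $k$ sign units. Risk $o(k^{-1/4})$ on one source task guarantees vanishing risk on every target. Just above this level, exponentially many source tasks do not. For every collection of source tasks and every vanishing source risk $R\gg k^{-1/4}\sqrt{\log k}$, retraining the output weights has the same limiting worst-case risk as reusing the nearest source classifier. We then allow any fine-tuning algorithm that sees the learned weights and $m$ target examples, where $k\ll m\ll n$ and $n$ is the input dimension. For the best choice of $t=2^{o(k)}$ source tasks, the critical source risk has order $k^{-1/4}+\sqrt{(\log t)/k}$. Below it the minimax target risk tends to zero. At any vanishing source risk above it, the minimax target risk tends to $\frac1\pi\arcsin\sqrt{2/\pi}\approx0.294$.

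## 1. Introduction

Someone who downloads a representation would like to know whether it will work before paying for labels. McNamara & Balcan (2017) express such a guarantee through a function $\omega$ that converts source risk into a bound on target risk. For networks with one hidden layer they obtain a linear $\omega$ that does not depend on the width.

Their result assumes a rotation invariance condition that involves the *learned* weights. With Gaussian inputs it holds, for example, when the planes spanned by each true weight vector and its estimate form an orthogonal decomposition of the input space. A user cannot check this. We determine what remains of the guarantee without the condition, and whether good performance on many source tasks can replace it. In the model defined below, we find that:

- for a fixed representation, the best $\omega$ has order $\min\{1,R+\sqrt kR^2\}$, and $2^{0.99k}$ source tasks improve it by a factor of at most $O(\log k)$;
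- at vanishing source risks well above $k^{-1/4}\sqrt{\log k}$, the limit of $\omega$ is an explicit function of the covering radius of the source tasks;
- with $2^{o(k)}$ source tasks and $o(n)$ target examples, no fine-tuning algorithm can guarantee a limiting risk below $0.294$ once the source risk is well above a critical order, which we identify.

Let $k\ge3$ be odd, $n>k$, $x\sim\mathcal N(0,I_n)$ and $Q:=\{-1,1\}^k$. Let $F$ be the class of representations $f(x)=[\operatorname{sign}(w_1\cdot x),\dots,\operatorname{sign}(w_k\cdot x)]$ with unit vectors $w_i$. The true representation $f\in F$ has orthonormal weights $w_i$. The learned representation $\hat f\in F$ has arbitrary unit weights $\hat w_i$. For $v\in Q$ let $g_v(\sigma):=\operatorname{sign}(v\cdot\sigma)$. *Task $v$* has labeling function $g_v\circ f$ and risk $R_v(h):=\Pr(h(x)\ne g_v(f(x)))$.

Let $V\subseteq Q$ be a nonempty set of source tasks and let $R\in(0,1]$. The pair $(f,\hat f)$ is *$R$-accurate on $V$* if every $v\in V$ has some $\hat v\in Q$ with $R_v(g_{\hat v}\circ\hat f)\le R$. We measure how well $V$ covers the possible targets by
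$$\gamma=\gamma(V):=\min_{d\in Q}\max_{v\in V}\frac{|v\cdot d|}{k}\le\sqrt{\frac{2\log(2|V|)}{k}}.\tag{1}$$
The inequality is the usual bound on the expected maximum for a uniformly random $d$. The Hamming covering radius of $V\cup-V$ is $(1-\gamma)k/2$.

The letters $c,C$ denote positive absolute constants that may change between lines. The standard Gaussian density and distribution function are $\phi$ and $\Phi$. We write $\kappa:=\binom{k-1}{(k-1)/2}2^{1-k}=\Theta(k^{-1/2})$. We often use two standard facts. A sum of $j$ independent uniform signs takes each value with probability at most $C/\sqrt j$. Two centered jointly Gaussian variables with correlation $\rho$ differ in sign with probability $\frac1\pi\arccos\rho$.

Section 2 discusses earlier work. Sections 3 and 4 treat fixed and fine-tuned representations, and Section 5 draws consequences. Section 6 concludes, and Section 7 contains the longer proofs.

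## 2. Background

The closest work is that of McNamara & Balcan (2017), from which we take the network, the function $\omega$ and the two modes of transfer. Our examples violate their condition on the learned weights, so they limit extensions of their theorems and do not contradict them.

Bounds for many source tasks either draw the target from the same environment as the sources (Baxter, 2000; Maurer et al., 2016) or assume that the sources are diverse (Tripuraneni et al., 2020; Du et al., 2021). For real linear output layers and squared loss, $k$ well-conditioned tasks are diverse. A worst-case target then costs a factor of order $k$, because the error of the representation may align with it. Our examples build on this familiar alignment effect.

Xu & Tewari (2021) show that diversity can require exponentially many tasks when the output unit is a ReLU with a large bias. They choose the input distribution and representations adversarially, and obtain zero source error. In our model, zero risk on one task already identifies the representation. The question is therefore how much source risk can be tolerated, and we answer it with both lower and upper bounds.

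Chua et al. (2021) prove a dimension-dependent lower bound for adapting a frozen representation when the tasks share it only approximately. Our tasks share it exactly. Other lower bounds concern regression with nearby source and target parameters (Kalan et al., 2020), or the aggregation of sources of unknown relevance (Hanneke & Kpotufe, 2022; Hanneke & Xu, 2026).

Our networks are known in statistical physics as committee machines (Schwarze, 1993; Aubin et al., 2018). There, a student that captures only the linear part of a wide teacher has risk $\frac1\pi\arccos\sqrt{2/\pi}$. Our constant arises when a learner captures everything except the linear part.

Two proof ideas come from elsewhere. Lemma 3 is a form of Richardson extrapolation, modeled on Pisier's approximation of the degree-one projection by noise operators (see Pisier, 1989). Lemma 6 uses the Dikin metric of interior point methods, with a Frobenius norm estimate of the kind studied by Laddha et al. (2020).

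## 3. Representation Fixed by the Source Tasks

Suppose that only the output weights are trained on the target. The best guarantee that follows from the source risks is
$$\omega_V(R):=\sup_{(f,\hat f)\ R\text{-accurate on }V}\ \max_{d\in Q}\ \min_{\hat v\in Q}R_d(g_{\hat v}\circ\hat f).$$
Let $\Lambda:=1+\gamma(V)\log k$. Theorem 1 determines $\omega_V$ within a factor $O(\Lambda)$ whenever $\gamma$ is bounded away from one. By (1), it is tight up to constants for large $k$ and all $|V|\le\exp(k/\log^2k)$.

**Theorem 1.** *For every $V$ and $R$, $\omega_V(R)\le C(R+\sqrt kR^2)$. For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, if $\gamma(V)\le1-\delta$, then*
$$\omega_V(R)\ge c_\delta\min\{1,\ R+\sqrt kR^2/\Lambda\}.$$

A user can always take the classifier of the source task most correlated with the target, negating it if necessary. This has risk at most $R+\frac1\pi\arccos\gamma+o(1)$. Theorem 2 says that, slightly above $R=k^{-1/4}$, retraining the output weights guarantees nothing more, even with unlimited target data.

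**Theorem 2.** *Let $k\to\infty$, with $V$ and $R$ depending on $k$. If $R\to0$ and $k^{1/4}R/\sqrt\Lambda\to\infty$, then*
$$\omega_V(R)=\tfrac1\pi\arccos\gamma(V)+o(1).$$

The upper bound in Theorem 1 follows at once from the next two statements. The first says that one source task locates the weights, whatever classifier is placed on top of them.

**Theorem 3.** *Suppose $R_v(g\circ\hat f)\le R$ for some $v\in Q$ and some function $g:Q\to\{-1,1\}$. After permuting the $\hat w_i$ and changing their signs,*
$$\sum_i\|\hat w_i-w_i\|\le C(\sqrt kR+kR^2).$$

**Lemma 1.** *For all $d\in Q$, $R_d(g_d\circ\hat f)\le Ck^{-1/2}\sum_i\|\hat w_i-w_i\|$.*

### 3.1. Example with a Fixed Representation

Let $z$ be a unit vector orthogonal to all $w_i$, and let $\zeta:=z\cdot x$. Given a target $d$ and numbers $r_i\in[0,\frac12]$, the *tilted representation* has weights
$$\hat w_i:=\sqrt{1-r_i^2}\,w_i+r_id_iz.\tag{2}$$
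The small errors along $z$ add up on task $d$ and partly cancel on other tasks. We will set aside a few units that can remove the remaining error on every source task, but are too few to remove it on the target.

Given $\zeta$, the pairs $(f_i,\hat f_i)$ are independent and each $f_i$ is uniform. Moreover $\mathbb E[\hat f_i|\zeta]=d_is_{r_i}(\zeta)$ and $\Pr(f_i\ne\hat f_i|\zeta)=|s_{r_i}(\zeta)|/2$, where
$$s_r(\zeta):=2\Phi\big(r\zeta/\sqrt{1-r^2}\big)-1=\sum_{p\text{ odd}}a_pr^pH_p(\zeta).$$
Here the $H_p$ are the orthonormal Hermite polynomials and the $a_p$ are the coefficients of the sign function. Thus $\sum a_p^2=1$ and $a_1=\sqrt{2/\pi}$. We have
$$a_1r|\zeta|(1-r^2\zeta^2)\le|s_r(\zeta)|\le\frac{a_1r|\zeta|}{\sqrt{1-r^2}}\le r|\zeta|.\tag{3}$$
The *drift* of $\hat v$ is $\mu_{\hat v}(\zeta):=\mathbb E[\hat v\cdot\hat f|\zeta]=\sum_i\hat v_id_is_{r_i}(\zeta)$.

**Lemma 2.** *If $v$ and $\hat v$ differ in at most $b$ coordinates, a tilted representation satisfies*
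$$R_v(g_{\hat v}\circ\hat f)\le\frac C{\sqrt k}\Big(\sqrt{b+\textstyle\sum_ir_i}+\mathbb E|\mu_{\hat v}|\Big).$$

*Proof.* Let $Y_i:=\hat v_i\hat f_i-v_if_i$, so that $\sum\mathbb EY_i^2\le4b+2\sum r_i$. Split the coordinates into two nearly equal halves. Let $Z_1,Z_2$ be the sums of $Y_i-\mathbb E[Y_i|\zeta]$ over the halves. An error requires $|v\cdot f|\le3|Z|$ for some $Z\in\{Z_1,Z_2,\mu_{\hat v}\}$.

Each such $Z$ is determined by $\zeta$ and the coordinates of one half. Given these, the signs in the other half are uniform. Since $v\cdot f$ is odd and $[-u,u]$ contains at most $2u$ odd integers, $\Pr(|v\cdot f|\le3|Z|)\le C\,\mathbb E|Z|/\sqrt k$. Finally, $\mathbb EZ_1^2+\mathbb EZ_2^2\le\sum\mathbb EY_i^2$. □

The drift caused by many small tilts is nearly linear in $\zeta$. The next lemma reproduces a linear function using larger tilts. It matters that the absolute values of the coefficients sum to little more than one, since this limits what the target can do with the same units.

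**Lemma 3.** *Let $N\ge1$ and $\eta\in(0,\frac12]$. Put $\tau_0:=\eta/(2N)$ and $\tau_j:=j/(2N)$ for $1\le j\le N$. There are reals $\lambda_0,\dots,\lambda_N$ with*
$$|\lambda_0|\le1+4\eta^2,\qquad\sum_{j\ge1}|\lambda_j|\le4\eta^2,\qquad\Big\|\sum_{j\ge0}\frac{\lambda_j}{\tau_j}s_{\tau_j}(\zeta)-a_1\zeta\Big\|_{L^2}\le4^{-N}.$$

*Proof.* Take the Lagrange weights $\lambda_j:=\prod_{i\ne j}\tau_i^2/(\tau_i^2-\tau_j^2)$. They satisfy $\sum\lambda_j=1$ and $\sum\lambda_j\tau_j^{2p}=0$ for $1\le p\le N$. For $j\ge1$,
$$|\lambda_j|=\frac{\eta^2}{j^2-\eta^2}\cdot\frac{2(N!)^2}{(N-j)!(N+j)!}\le\frac{2\eta^2}{j^2-1/4}.$$
Summing gives the second bound, and hence the first. For $p>N$ we have $|\sum\lambda_j\tau_j^{2p}|\le3\cdot4^{-N-1}$. The Hermite expansion of $s_r$ now gives the third bound. □

**Lemma 4.** *Fix $\eta\in(0,\frac12]$ and let $k\ge k_0(\eta)$. Let $2\le K\le k^{3/5}$, and let $d$ attain the minimum in (1). There is a tilted representation such that:*

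*(a) $\sum r_i\le4K$;*

*(b) every $v\in V$ has some $\hat v$ with $R_v(g_{\hat v}\circ\hat f)\le C\sqrt{K\Lambda/(\eta k)}$;*

*(c) $|\mu_{\hat v}(\zeta)|\ge a_1K|\zeta|\big(|\hat v\cdot d|/k-\gamma-15\eta^2\big)$ for all $\hat v\in Q$ and $|\zeta|\le k^{1/5}$.*

*Proof.* Apply Lemma 3 with $N:=\lceil\log_4K\rceil$. Choose disjoint groups of units $B_0,\dots,B_N$ of sizes $b_j:=\lfloor\gamma K|\lambda_j|/\tau_j\rfloor$. Their total size satisfies $b\le6\gamma KN/\eta\le k^{7/10}$. Set $r_i:=\tau_j$ on $B_j$, and $r_i:=\theta:=K/k$ outside the groups. Then (a) holds because $\sum|\lambda_j|\le3$.

For $v\in V$, let $\hat v$ agree with $v$ outside the groups. On $B_j$ choose it so that $\sum_{i\in B_j}\hat v_id_i$ is within one of $-\theta(v\cdot d)\lambda_j/\tau_j$. This is possible because that number has absolute value less than $b_j+1$. Since $\|s_\theta\|_{L^2}\le\theta$ and $\|s_\theta-a_1\theta\zeta\|_{L^2}\le\theta^3$,
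$$\|\mu_{\hat v}\|_{L^2}\le b\theta+k\theta^3+K4^{-N}+N+1\le\sqrt b+N+3\le C\sqrt{K+b}.$$
Lemma 2 gives (b).

For (c), the bounds (3) show that the groups contribute at most
$$a_1\gamma K|\zeta|\big[(1+4\eta^2)(1+\eta^2)+8\eta^2\big]\le a_1K|\zeta|(\gamma+14\eta^2)$$
to the drift in absolute value. The other units contribute at least $a_1K|\zeta|(|\hat v\cdot d|/k-b/k-\theta^2\zeta^2)$ in absolute value. For large $k$, $b/k+\theta^2\zeta^2\le\eta^2$. □

## 4. Representation Fine-Tuned on the Target Task

The example above relies on the restriction to $\pm1$ output weights. We now place no restriction on the target classifier. A *learner* knows $V$ and $R$. It receives the weights $\hat w_i$, output weights $\hat v$ achieving risk at most $R$ on each $v\in V$, and $m$ independent labeled target examples. It does not receive source data, and it may output any function of $x$. Let $\mathcal M_V(R,m,n)$ be the minimax expected target risk, where the maximum ranges over $R$-accurate pairs, such output weights, and targets $d\in Q$.

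Theorem 4 shows that no learner removes the term $\sqrt kR^2$ unless $\gamma$ is large or the number of target examples is proportional to $n-k$.

**Theorem 4.** *There are absolute constants $c,C$ such that, if $n\ge k+C(m+1)$, then*
$$\mathcal M_V(R,m,n)\ge c\min\{1,\ \sqrt kR^2,\ R/\gamma(V)\}.$$

Theorem 5 identifies the critical source risk for a budget of $t$ tasks, and the exact cost of exceeding it.

**Theorem 5.** *Let $k\to\infty$ with $1\le t=2^{o(k)}$, $k=o(m)$ and $m=o(n)$. Put $R^*:=k^{-1/4}+\sqrt{(\log t)/k}$.*

*(a) If $R/R^*\to\infty$ and $R\to0$, then for all sets $V$ with $|V|\le t$,*
$$\mathcal M_V(R,m,n)\to\epsilon^*:=\tfrac1\pi\arcsin\sqrt{2/\pi}.$$

*(b) If $R/R^*\to0$, there are sets $V$ with $|V|\le t$ for which $\mathcal M_V(R,m,n)\to0$.*

### 4.1. Example with Fine-Tuning

Use (2) with all $r_i$ equal to $r>0$, and take $\hat v=v$. By Lemma 2 and (3), every source risk is at most
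$$C(\sqrt r+\gamma\sqrt k\,r).\tag{4}$$
The tilt pushes one direction that the target needs out of the space $E:=\operatorname{span}(\hat w_1,\dots,\hat w_k)$. Let
$$\tau:=\frac r{\sqrt{1-r^2}},\qquad\beta:=\frac\tau{\sqrt{1+k\tau^2}},\qquad y:=\frac{\tau\sum_id_iw_i-z}{\sqrt{1+k\tau^2}}.$$
Then $y$ is a unit vector in $E^\perp$, and $w_i=w_i^0+\beta d_iy$ with $w_i^0\in E$.

Replacing $y$ by another unit vector of $E^\perp$ amounts to applying an orthogonal map that fixes $E$. This changes neither the learned weights nor any source risk. A majority of signs is the sign of a median, so the target label is
$$\operatorname{sign}(U+y\cdot x),\qquad U:=\beta^{-1}\operatorname{median}_i(d_iw_i^0\cdot x).$$
The variable $U$ is independent of the projection of $x$ on $E^\perp$. Also, $\beta(U+y\cdot x)$ is the median of $k$ independent standard Gaussians.

**Lemma 5.** *Let $B:=\mathbb E\,\Phi(-|U|)$, and draw $y$ uniformly from the unit sphere of $E^\perp$. Every learner has expected risk at least*
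$$B\Big(1-C\Big(\frac{m+1}{n-k}\Big)^{1/4}\Big).$$
*Moreover $B\ge c\beta\sqrt k$, and $B\to\epsilon^*$ if $r\sqrt k\to\infty$.*

*Proof.* Let $y'$ be a conditionally independent copy of $y$ given the target sample. Given the sample inputs, the labels partition the sphere into at most $2^m$ cells, and $y'$ is uniform on the cell of $y$. For fixed $y$, the average of $\exp((n-k)(y\cdot y')^2/4)$ over the whole sphere is at most $\sqrt2$, by comparison with Gaussian moments. Each cell therefore contributes at most $\sqrt2$ to the expectation of this exponential. Jensen's inequality gives
$$\mathbb E(y\cdot y')^2\le3(m+1)/(n-k).$$

For a fresh input $x$, let $e_y$ indicate that the label differs from $\operatorname{sign}U$. Put $p_0:=\Phi(-|U|)\le\frac12$ and $p:=\mathbb E[e_y\mid\text{sample},x]$, so that $\mathbb Ep=B$. Given $U,y,y'$, the variables $e_y,e_{y'}$ have mean $p_0$ and are functions of two standard Gaussians with correlation $y\cdot y'$. Their Hermite expansions show that
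$$\mathbb E(p-p_0)^2=\mathbb E(e_y-p_0)(e_{y'}-p_0)\le B\,\mathbb E|y\cdot y'|.$$
The risk of any learner is at least
$$\mathbb E\min\{p,1-p\}\ge B-2\,\mathbb E\big[|p-p_0|\mathbf 1(p>\tfrac12)\big]\ge B\Big(1-\sqrt{8\,\mathbb E|y\cdot y'|}\Big).$$
The last step uses Cauchy–Schwarz and $\Pr(p>\frac12)\le2B$. This proves the first claim.

The density of the median of $k$ standard Gaussians is largest at zero, where it equals $k\kappa\phi(0)$. Evaluating the density of $U+y\cdot x$ at zero gives $\mathbb Ee^{-U^2/2}=\beta k\kappa$. Adding a further independent standard Gaussian cannot increase the maximum density, so $\mathbb Ee^{-U^2/4}\le\sqrt2\beta k\kappa$. By Cauchy–Schwarz,
$$B\ge c\,\mathbb Ee^{-3U^2/4}\ge c\,\frac{(\mathbb Ee^{-U^2/2})^2}{\mathbb Ee^{-U^2/4}}\ge c\beta\sqrt k.$$

If $r\sqrt k\to\infty$, then $\beta\sqrt k\to1$. The central limit theorem for the median gives $U+y\cdot x\Rightarrow\mathcal N(0,\pi/2)$. Dividing characteristic functions gives $U\Rightarrow\mathcal N(0,\pi/2-1)$. Hence $B\to\frac1\pi\arccos\sqrt{1-2/\pi}=\epsilon^*$. □

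*Proof of Theorem 4.* Take $r:=c'k^{-1/2}\min\{1,\sqrt kR^2,R/\gamma\}$ with a small absolute constant $c'$. Then (4) is at most $R$, and $\beta\ge r/2$. Apply Lemma 5. □

## 5. Applications

### 5.1. Choosing Source Tasks

Suppose that $2^{\alpha k}$ source tasks may be chosen, where $0<\alpha<1$. The least covering radius of a binary code of this size is $(h_2^{-1}(1-\alpha)+o(1))k$, where $h_2$ is the binary entropy on $[0,\frac12]$ (Cohen et al., 1997). In particular $\gamma$ stays bounded away from one, so the lower bound of Theorem 1 applies. For $k^{-1/4}\sqrt{\log k}\ll R\ll1$, Theorem 2 gives
$$\min_{|V|\le2^{\alpha k}}\omega_V(R)\to\tfrac1\pi\arccos\big(1-2h_2^{-1}(1-\alpha)\big).$$
With $2^{k/2}$ optimally chosen tasks the limit is about $0.215$. With any $2^{o(k)}$ tasks it is $\frac12$.

### 5.2. Task Diversity

Tripuraneni et al. (2020) call the sources $(\nu,\epsilon)$-diverse if, for every representation, the best risk on the worst target is at most $\epsilon$ plus $1/\nu$ times the best average source risk. In our model one task is $(ck^{-1/4},0)$-diverse, because $\min\{1,R+\sqrt kR^2\}\le2k^{1/4}R$. Conversely, fix $\delta\in(0,1)$ and $\epsilon<\frac1\pi\arccos(1-\delta)$. Theorem 2 forces $\nu=O(k^{-1/4}\sqrt{\log k})$ for all collections with $\gamma\le1-\delta$.

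### 5.3. The Size of the Fine-Tuning Region

In the PAC-Bayes bound of McNamara & Balcan (2017), hidden weights with noise variance $\sigma^2$ contribute $\sum\|\hat w_i-w_i\|^2/(2\sigma^2)$ to the KL divergence. In the realizable, rotation invariant case, their bound on this term has order $k^2R^2/\sigma^2$ for $R\le ck^{-1/2}$. Writing $D$ for the sum in Theorem 3, we have
$$\sum\|\hat w_i-w_i\|^2\le\min\{D^2,2D\}\le CkR^2.$$
In our model this saves a factor of $k$ and needs no condition on the learned weights.

## 6. Conclusion

For orthonormal sign units and Gaussian inputs, accuracy on exponentially many tasks does not replace a geometric condition on the learned weights. A fixed representation loses its guarantee near source risk $k^{-1/4}$. With subexponentially many source tasks and a vanishing source risk above the critical order, fine-tuning from $o(n)$ examples can recover the nonlinear part of the target but, in the worst case, not its linear part.

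These lower bounds concern what source risks can certify. They do not say that a particular training algorithm produces our examples. We also leave open whether the factor $\Lambda$ is needed when $\gamma\gg1/\log k$.

## 7. Additional Proofs

### 7.1. Proof of the Lower Bound in Theorem 1

Rotate each $\hat w_i$ continuously from $w_i$ to $z$. The quantity $\max_d\min_{\hat v}R_d(g_{\hat v}\circ\hat f)$ moves continuously from $0$ to $\frac12$. Stopping when it reaches $\min\{R,\frac12\}$ shows that $\omega_V(R)\ge R/2$.

Define $\eta$ by $15\eta^2=\delta/4$, and let $K:=c_1\min\{kR^2/\Lambda,\sqrt k\}$ for a small $c_1=c_1(\delta)$. It remains to prove $\omega_V(R)\ge c_\delta K/\sqrt k$. Since $K/\sqrt k\le\sqrt K\,R$, this is already known when $K$ is bounded in terms of $\delta$. Otherwise $k$ is large too, and Lemma 4 supplies an $R$-accurate pair. Fix $\hat v\in Q$.

Suppose first that $\hat v\cdot d<(1-\delta/2)k$. As $\mathbb E[g_v(f)f_i]=\kappa v_i$, Cauchy–Schwarz gives
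$$\kappa k\delta/2\le\mathbb E\big[(g_d(f)-g_{\hat v}(f))\,d\cdot f\big]\le2\sqrt{kR_d(g_{\hat v}\circ f)}.$$
Thus $R_d(g_{\hat v}\circ f)\ge c\delta^2$. By Lemmas 2 and 4(a), the classifiers $g_{\hat v}\circ f$ and $g_{\hat v}\circ\hat f$ disagree with probability at most $CK/\sqrt k\le Cc_1$. For small $c_1$, the target risk is at least $c\delta^2/2$.

Suppose instead that $\hat v\cdot d\ge(1-\delta/2)k$, and condition on $\zeta$ with $1\le|\zeta|\le2$. Then $\hat v\cdot\hat f$ is a sum of independent signs with variance between $k-8K$ and $k$. By Lemma 4(c), its mean has absolute value at least $a_1K\delta/4$. By the Berry–Esseen theorem, it has the sign of its mean with probability at least $\frac12+(c\delta K-C)/\sqrt k$. The label is unbiased given $\zeta$, so the conditional risk is at least $(c\delta K-C)/\sqrt k$. As $K$ is large, averaging over $\zeta$ finishes the proof. □

### 7.2. Proof of Theorem 2

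For the upper bound, given $d$, take $v\in V\cup-V$ with $v\cdot d\ge\gamma k$. By the bivariate central limit theorem, tasks $v$ and $d$ disagree with probability at most $\frac1\pi\arccos\gamma+o(1)$. Using the learned classifier for $v$ adds at most $R$.

For the lower bound, fix $\eta$ and apply Lemma 4 with $K:=\min\{c\eta kR^2/\Lambda,k^{3/5}\}$. The pair is $R$-accurate and $K/\sqrt k\to\infty$. Let $\hat v$ minimize the target risk. It suffices to consider subsequences along which $\gamma\to\gamma_\infty$ and $\hat v\cdot d/k\to\rho$.

Fix $\zeta\ne0$. Conditionally, $\hat v\cdot\hat f-\hat v\cdot f-\mu_{\hat v}(\zeta)$ has mean zero and variance at most $8K|\zeta|=o(k)$. The conditional risk is therefore
$$\Pr\big(\operatorname{sign}G_1\ne\operatorname{sign}(G_2+\mu_{\hat v}(\zeta)/\sqrt k)\big)+o(1),$$
where $G_1,G_2$ are standard Gaussians with correlation $\rho$. The error term is uniform in the shift because the limiting marginals are continuous. There are three cases.

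- If $\rho\le0$, the probability is at least $\frac12$ for every shift.
- If $\rho>\gamma_\infty+15\eta^2$, the shift diverges by Lemma 4(c), and the probability tends to $\frac12$.
- Otherwise the probability is at least $\frac1\pi\arccos\rho$, since $\operatorname{sign}G_2$ is the best predictor of $\operatorname{sign}G_1$ from $G_2$.

By Fatou's lemma, the lower limit of the risk is at least $\frac1\pi\arccos\min\{1,\gamma_\infty+15\eta^2\}$. Let $\eta\to0$. □

### 7.3. Proof of Theorem 3

We will condition on most of the input, leaving free only some coordinates close to zero. The true label is sensitive to a dilation of the free coordinates. The next lemma shows that a function of halfspaces is not, unless many of its hyperplanes pass nearby.

**Lemma 6.** *Let $\xi\sim\mathcal N(0,I_q)$ and $L>0$. Let $\ell_j(\xi)=u_j\cdot\xi+c_j$ be finitely many affine functions with $u_j\ne0$, and put $\Gamma:=\sum_j\mathbb E\min\{1,L^2\|u_j\|^2/\ell_j^2\}$. If $G\in[-1,1]$ is a function of the signs of the $\ell_j$, then*
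$$\big|\mathbb E[G\cdot(\|\xi\|^2-q)]\big|\le2\sqrt{\Gamma+q/L^2}.$$

*Proof.* Rescale so that $\|u_j\|=1$. For a smooth vector field $W$ with $W$ and $\nabla W$ of polynomial growth, write $\partial^*W:=\xi\cdot W-\operatorname{div}W$. Gaussian integration by parts (Nualart, 2006, Section 1.3) gives
$$\mathbb E\,\partial^*W=0,\qquad\mathbb E(\partial^*W)^2=\mathbb E\|W\|^2+\mathbb E\operatorname{tr}\big((\nabla W)^2\big).\tag{5}$$
For $\varsigma>0$ define
$$b_j:=\frac{L^2}{\ell_j^2+\varsigma^2},\qquad M:=\sum_jb_ju_ju_j^\top,\qquad A:=(I_q+M)^{-1},\qquad P:=I_q-A.$$
Then $\|\xi\|^2-q=\partial^*(A\xi)+\partial^*(P\xi)$. Since $AMA\preceq I_q/4$,
$$\sum_jb_j(u_j\cdot A\xi)^2\le\|\xi\|^2/4.\tag{6}$$
On the hyperplane $\ell_j=0$, the normal component of $A\xi$ is thus at most $\varsigma\|\xi\|/(2L)$ in absolute value. Applying the divergence theorem on each cell of the arrangement shows that $\mathbb E[G\,\partial^*(A\xi)]\to0$ as $\varsigma\to0$.

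Let $b_j'$ be the derivative of $b_j$ with respect to $\ell_j$. Differentiation gives
$$\nabla(P\xi)=P+A\sum_jb_j'(u_j\cdot A\xi)u_ju_j^\top.$$
Conjugating by $A^{1/2}$ turns this into the symmetric matrix $P+S$, where
$$S:=\sum_j\beta_jy_jy_j^\top,\qquad y_j:=\sqrt{b_j}A^{1/2}u_j,\qquad\beta_j:=(b_j'/b_j)(u_j\cdot A\xi).$$
We have $\sum y_jy_j^\top=P\preceq I_q$. Hence $\|y_j\|^2\le\min\{1,b_j\}$, $\mathbb E\operatorname{tr}P\le\Gamma$ and $\|S\|_F^2\le\sum\beta_j^2$. Also $|b_j'/b_j|\le2\sqrt{b_j}/L$, so (6) gives $\mathbb E\sum\beta_j^2\le q/L^2$. It follows that
$$\mathbb E\operatorname{tr}\big((P+S)^2\big)\le2\Gamma+2q/L^2.$$
The first identity in (5), together with $\operatorname{tr}S\le\sum\beta_j^2+\sum\|y_j\|^4$, gives
$$\mathbb E\|P\xi\|^2\le\mathbb E\,\xi\cdot P\xi=\mathbb E\operatorname{tr}(P+S)\le2\Gamma+q/L^2.$$
The second identity now bounds $\mathbb E(\partial^*(P\xi))^2$ by $4(\Gamma+q/L^2)$. Apply Cauchy–Schwarz and let $\varsigma\to0$. □

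We also use the following result (Rudelson & Vershynin, 2015, Theorem 1.2). If independent real random variables $X_i$ have densities at most $K$ and $\sum u_i^2=1$, then $\sum u_iX_i$ has density at most $\sqrt2K$.

*Proof of Theorem 3.* We may assume that $w_i=e_i$ and $v=(1,\dots,1)$. Write $h:=g_v\circ f$ and $\hat h:=g\circ\hat f$, and let $\hat w_{ji}$ be coordinate $i$ of $\hat w_j$.

**Step 1: matching the units.** Whenever $i\le k$ has $\max_j\hat w_{ji}^2>\frac12$, match $i$ to a maximizing $j$. These $j$ are distinct. Extend the matching to a bijection, relabel, and change signs so that $\hat w_{ii}\ge0$. With $\theta_i:=(1-\hat w_{ii}^2)^{1/2}$, we have
$$\|\hat w_i-e_i\|\le\sqrt2\theta_i,\qquad\theta_i^2\le2(1-\hat w_{ji}^2)\quad\text{for all }i,j\le k.\tag{7}$$
Let $\varepsilon\le\frac14$ and $L\ge1$ be absolute constants, chosen in Step 5. No other constant depends on them until then. Put $t_i:=\varepsilon\theta_i$ and $\mu:=\sum t_i$. We may assume $\mu>0$, and it suffices to prove
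$$R\ge c\mu/\sqrt{k(1+\mu)}.\tag{8}$$

**Step 2: conditioning.** For $0<t\le\frac12$ we have $(u/t-1)^2-u^2\ge-\frac13$ for all $u$. Hence $t/2$ times the density of $\mathcal N(t,t^2)$ is at most $0.6\phi$. We can therefore generate $x$ as follows. Each $i\le k$ joins a set $I$ independently with probability $t_i/2$. For $i\in I$, set $x_i:=t_i(1+\xi_i)$ with $\xi_i$ standard Gaussian. Draw the other coordinates from their residual laws. Then $\Pr(i\in I\mid\operatorname{sign}x_i)\le t_i$. Given $i\notin I$ and its sign, $x_i$ has density at most $2$.

Let $q:=|I|$ and $p:=\Phi(1)$. Let $\mathcal G$ record $I$ and the signs of the coordinates outside $I$. Put
$$s:=\tfrac{k-1}2-\#\{i\le k:i\notin I,\ x_i>0\},\qquad Y:=q\Pr(\operatorname{Bin}(q-1,p)=s),$$
where $q,s$ are held fixed in the binomial probability and $Y:=0$ if $q=0$. Note that $Y\le C\sqrt q$. The label $h$ is positive exactly when at least $s+1$ of the $\xi_i$ exceed $-1$. Replacing $\xi$ by $a\xi$ changes $p$ to $\Phi(1/a)$. Differentiating the mean of $h$ at $a=1$ gives
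$$\mathbb E[h\cdot(\|\xi\|^2-q)\mid\mathcal G]=-2\phi(1)Y.$$

Given $I$ and the values outside $I$, the function $\hat w_j\cdot x$ is affine in $\xi$, with gradient $u_j=(t_i\hat w_{ji})_{i\in I}$. Define
$$n_j:=\Big(\sum_{i\notin I}\hat w_{ji}^2\Big)^{1/2},\qquad X_j:=\min\{1,\|u_j\|/n_j\},\qquad X:=\sum_jX_j,$$
with $X_j:=1$ if $n_j=0$. Given $\mathcal G$ and $\xi$, the density of $\hat w_j\cdot x$ is at most $2\sqrt2/n_j$. Thus the quantity $\Gamma$ of Lemma 6 satisfies $\mathbb E[\Gamma|\mathcal G]\le CLX$. Units with $u_j=0$ are constant in $\xi$ and can be omitted.

Apply Lemma 6 to $\hat h$ and average over the values outside $I$. Since $\|\xi\|^2$ has variance $2q$, Cauchy–Schwarz applied to $(h-\hat h)(\|\xi\|^2-q)$ yields
$$\sqrt{8q\Pr(h\ne\hat h\mid\mathcal G)}\ge2\phi(1)Y-C\sqrt{LX+q/L^2}.\tag{9}$$

**Step 3: changing the measure.** The variable $Y$ is the conditional expectation of the number of $i\in I$ for which the other $k-1$ true units are tied. Hence $\mathbb EY=\kappa\mu/2$. The law $\Pr^*$ on $\mathcal G$ with density $Y/\mathbb EY$ has the following description. Pick $i_0$ with probability $t_{i_0}/\mu$ and place it in $I$. Draw the other $k-1$ signs uniformly subject to a zero sum. Then draw their memberships in $I$ independently given the signs. Under this law, $s$ counts the positive signs in $I\setminus\{i_0\}$, so $0\le s\le q-1$.

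The balanced signs $\sigma_i$ have pairwise correlation $-1/(k-2)$, so $\operatorname{Var}(\sum\alpha_i\sigma_i)\le2\sum\alpha_i^2$ for all reals $\alpha_i$. By the law of total variance, a sum of functions of the individual sign and membership pairs has at most twice the variance it would have under independence. Given $i_0$, the variables $q-1$ and $s-p(q-1)$ therefore have variance at most $\mu$. Their means are $(\mu-t_{i_0})/2$ and $0$.

Since $q\ge1$, Chebyshev's inequality shows that with $\Pr^*$-probability at least $\frac34$,
$$c(1+\mu)\le q\le C(1+\mu),\qquad|s-p(q-1)|\le C\sqrt q.\tag{10}$$
On this event the de Moivre–Laplace local limit theorem gives $Y\ge c_0\sqrt q$ for an absolute $c_0>0$. Bounded values of $q$ are covered because $0\le s\le q-1$.

**Step 4: few learned hyperplanes are nearby.** We claim that
$$\mathbb E^*X\le C\sqrt\varepsilon(1+\mu).\tag{11}$$
Let $J$ contain each $i\le k$ independently with probability $t_i$, and let $\chi_i:=\mathbf 1(i\in J)$. Under $\Pr^*$, given $i_0$, the set $I$ is stochastically dominated by $J\cup\{i_0\}$. Each $X_j$ increases with $I$, so
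$$\mathbb E^*X_j\le\mathbb E[|J|X_j(J)]/\mu.$$

Fix $j$, let $l\le k$ maximize $\hat w_{jl}^2$, and put $\alpha:=(1-\hat w_{jl}^2)^{1/2}\le\theta_j$. By (7), $t_l\le\sqrt2\varepsilon\alpha$. If $\alpha=0$ then $X_j=0$, so assume $\alpha>0$. With indices ranging over $\{1,\dots,k\}\setminus\{l\}$, let
$$Z:=\sum_i\chi_i\hat w_{ji}^2,\qquad Z':=\sum_{i\ne i'}\chi_i\chi_{i'}\hat w_{ji}^2\hat w_{ji'}^2.$$
Then
$$X_j(J)\le C\big(\varepsilon\sqrt Z+Z'+\varepsilon\chi_l+\chi_lZ/\alpha^2\big),\tag{12}$$
as the following two cases show.

- If $\chi_l=0$, then $\|u_j\|\le\varepsilon\sqrt Z$ and $n_j^2=1-Z$. The first term suffices when $Z\le\frac34$. Otherwise $Z'\ge Z(Z-\frac12)\ge\frac3{16}$, because every summand of $Z$ is at most $\frac12$.
- If $\chi_l=1$, then $\|u_j\|^2\le3\varepsilon^2\alpha^2$ and $n_j^2=\alpha^2-Z$. The third term suffices when $Z\le\alpha^2/2$, and the fourth suffices otherwise.

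Since $\mathbb EZ\le\varepsilon\alpha^2$ and $\mathbb E|J|^2\le(1+\mu)^2$, we have $\mathbb E[|J|\varepsilon\sqrt Z]\le\varepsilon^{3/2}\alpha(1+\mu)$. The other three terms in (12) have expectation at most $C\varepsilon^2\alpha$. They are nonnegative combinations of products of at most two indicators, so multiplying by $|J|$ increases their expectation by a factor of at most $2+\mu$. Therefore $\mathbb E^*X_j\le C\varepsilon^{3/2}\theta_j(1+\mu)/\mu$. Summing over $j$ proves (11).

**Step 5: conclusion.** By (11) and Markov's inequality, there is an event $\mathcal A\in\mathcal G$ with $\Pr^*(\mathcal A)\ge\frac12$ on which (10) holds and $X\le C\sqrt\varepsilon\,q$. Choose $L$ large and then $\varepsilon$ small, so that the right side of (9) is at least $\phi(1)c_0\sqrt q$ on $\mathcal A$. Then $\Pr(h\ne\hat h|\mathcal G)\ge c$ on $\mathcal A$. Since $Y\le C\sqrt{1+\mu}$ there,
$$R\ge c\Pr(\mathcal A)\ge\frac{c\,\mathbb E[Y\mathbf 1_{\mathcal A}]}{\sqrt{1+\mu}}\ge\frac{c\kappa\mu}{\sqrt{1+\mu}}.$$
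This proves (8). □

### 7.4. Proof of Lemma 1

Assume $w_i=e_i$ and $d=(1,\dots,1)$. Let $\Delta_i:=\hat w_i-e_i$, $\delta_i:=\|\Delta_i\|$ and $D:=\sum\delta_i$. We may assume $D\le\sqrt k$. Let $T:=\sum f_i$, and let $N$ count the units with $f_i\ne\hat f_i$. An error requires $N\ge|T|/2$.

The matrix $\mathbb E[xx^\top|T]$ has unit diagonal. Its off-diagonal entries equal $\frac2\pi\frac{T^2-k}{k(k-1)}$ among the first $k$ coordinates and vanish elsewhere. Its operator norm is thus at most $2+T^2/k$.

At most $4D$ units have $\delta_i>\frac14$, and units with $\delta_i=0$ never disagree. Let $S$ consist of one or two of the remaining units, and put $Z:=\sum_{i\in S}|\Delta_i\cdot x_{S^c}|/\delta_i$. Disagreement at $i\in S$ requires $|x_i|\le\delta_i(\|x_S\|+Z)$. If this holds for all $i\in S$, then $\|x_S\|\le Z$, and so $|x_i|\le2\delta_iZ$ for all $i\in S$. Given $x_{S^c}$ and all the signs, this has probability at most $\prod_{i\in S}2\delta_iZ$.

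Since $\mathbb E[Z^2|T]\le4(2+T^2/k)$, summing over $S$ gives $\mathbb E[N^2|T]\le C(D+D^2)(1+T^2/k)$. By Markov's inequality, the risk is at most
$$\frac C{\sqrt k}\sum_{j\text{ odd}}\min\Big\{1,\frac{D+D^2}{j^2}\Big\}+\frac{C(D+D^2)}k\le\frac{CD}{\sqrt k}.\qquad\square$$

### 7.5. Proof of Theorem 5

Each learner below minimizes empirical target risk over $2^k$ candidates that do not depend on the target sample. Its expected risk exceeds that of the best candidate by $O(\sqrt{k/m})=o(1)$.

*Lower bound in (a).* By (1), $\gamma\le CR^*$. We can therefore let $r\sqrt k\to\infty$ slowly enough that $r\le\frac12$ and (4) is at most $R$. Lemma 5 gives $\mathcal M_V\ge\epsilon^*-o(1)$.

*Upper bound in (a).* Let $W,\hat W$ be the matrices with rows $w_i,\hat w_i$. By Theorem 3, after a signed permutation of the true units and the corresponding change of $d$, we have $\|\hat W-W\|_F^2=o(k)$. The learner computes a matrix $\tilde W$ with orthonormal rows $\tilde w_i$ that is nearest to $\hat W$. Then $\|\tilde W-W\|_F\le2\|\hat W-W\|_F$.

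Let $a(u):=\operatorname{sign}u-a_1u$. The candidates are the signs of $\tilde S_d:=\sum d_ia(\tilde w_i\cdot x)$ for $d\in Q$. Define $S_d$ in the same way from the $w_i$. For unit vectors $w,w'$,
$$\mathbb E[a(w\cdot x)a(w'\cdot x)]=\psi(w\cdot w'),\qquad\psi(\rho):=\tfrac2\pi(\arcsin\rho-\rho).$$
We have $\psi(1)-\psi(w\cdot w')\le\|w-w'\|$ and $|\psi(\rho)|\le\rho^2$. As both systems are orthonormal,
$$\mathbb E(\tilde S_d-S_d)^2\le2\sum_i\|\tilde w_i-w_i\|+2\sum_{i\ne l}(w_i\cdot\tilde w_l)^2\le2\sqrt k\|\tilde W-W\|_F+2\|\tilde W-W\|_F^2=o(k).$$
The pair $(d\cdot f,S_d)/\sqrt k$ converges to a Gaussian pair with correlation $\sqrt{1-2/\pi}$. Hence $\operatorname{sign}\tilde S_d$ has risk $\epsilon^*+o(1)$, uniformly over accurate pairs and targets.

*Part (b).* Put $\nu:=\sqrt{(\log t)/(5k)}$, so $\nu\to0$. Along indices where $\nu<k^{-1/4}$, we have $R=o(k^{-1/4})$, and the candidates $g_{\hat v}\circ\hat f$ suffice by Theorem 1. We may thus assume $\nu\ge k^{-1/4}$ and $R=o(\nu)$.

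Let $P_d$ be the law on $Q$ with independent coordinates of means $\nu d_i$. Define
$$\Theta_d(\sigma):=\mathbb E_{v\sim P_d}\,g_v(\sigma),\qquad L_d(v):=\mathbf 1(v\cdot d\le2\nu k)\prod_i(1+\nu d_iv_i)\le e^{2\nu^2k}.$$
The product is the density of $P_d$ with respect to the uniform law. The indicator vanishes with $P_d$-probability at most $e^{-\sqrt k/2}$.

Draw $v^1,\dots,v^t$ uniformly and independently. Since $t=e^{5\nu^2k}$, Hoeffding's inequality shows that the sample mean of a function bounded by $e^{2\nu^2k}$ deviates by more than $1/k$ with probability at most $2\exp(-e^{\sqrt k}/(2k^2))$. For large $k$, a union bound gives a choice of $V=\{v^1,\dots,v^t\}$ such that, for all $d,\sigma\in Q$,
$$\frac1t\sum_jL_d(v^j)\le2,\qquad\Big|\frac1t\sum_jL_d(v^j)g_{v^j}(\sigma)-\Theta_d(\sigma)\Big|\le\frac2k.$$
The candidates are the signs of $\Psi_d:=\frac1t\sum_jL_d(v^j)\,g_{\hat v^j}\circ\hat f$. They satisfy
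$$\mathbb E|\Psi_d-\Theta_d(f)|\le4R+2/k=o(\nu).\tag{13}$$

Fix $\varepsilon\in(0,1)$ and suppose $s:=d\cdot\sigma\ge\varepsilon\sqrt k$. Under $P_d$, the sum $v\cdot\sigma$ has the law of $Y+X-X'$. These are independent sums of signs of mean $\nu$, with $s$, $(k-s)/2$ and $(k-s)/2$ terms. Since $X-X'$ is symmetric and even, and $Y$ is odd,
$$\Theta_d(\sigma)=\mathbb E\big[\tanh(|Y|\operatorname{artanh}\nu)\,\mathbf 1(|X-X'|<|Y|)\big].$$
The Paley–Zygmund inequality for $Y^2$ gives $|Y|\ge\varepsilon\nu\sqrt k/2$ with probability at least $c$. On this event the hyperbolic tangent is at least $c\varepsilon$, because $\nu^2\sqrt k\ge1$.

Also $\Pr(|X-X'|<u)\ge c\min\{1,u/\sqrt k\}$ for $u>0$. To see this, divide the interval $\mathbb EX\pm2\sqrt k$ into pieces shorter than $u$ and apply Cauchy–Schwarz to their probabilities. It follows that $\Theta_d(\sigma)\ge c\varepsilon^2\nu$.

The function $\Theta_d$ is odd. By (13) and Markov's inequality, $\operatorname{sign}\Psi_d$ has risk at most $\Pr(|d\cdot f|<\varepsilon\sqrt k)+o(1)\le C\varepsilon+o(1)$. Let $\varepsilon\to0$. □
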